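# Sharp Dimension Bounds for Reduced-Order Models of Heat Convection with Switching Air Flow

Claude

*Autonomous unpublished manuscript*

**Abstract** For a convection-diffusion equation in $d$ dimensions with finitely many boundary controls, we study the smallest dimension of a linear space that approximates the responses to all admissible controls with accuracy $\delta$. Let $L=\log(1/\delta)$. If the air flow switches $n$ times, at arbitrary instants, between given bounded steady fields, then $O(L^{2n+2})$ basis functions suffice. If the flow and the boundary coefficients are constant in space on fixed polyhedral zones, then $O(L^{2d})$ functions suffice for all uniformly bounded measurable time dependences. For $n<d$ the first bound is attained under a local nondegeneracy condition at a heater. Hence the exponent $2\min\{n+1,d\}$ is optimal for zonal flows. For the test example of Mechelli and Volkwein the minimal dimension is of exact order $L^4$, against $L^2$ without the switch. In that example, proper orthogonal decomposition (POD), truncated at a sufficiently high fixed power of $\delta$, needs order $L^2$ training runs, and this number suffices.

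## 1 Introduction

We study the model by which Mechelli and Volkwein [12] describe the economic heating of a room. Finitely many heaters act on the boundary, the temperature has to respect pointwise bounds, and the air flow depends on space and time. In their test example the flow is constant on polygonal zones and changes once. They observe that a POD basis computed from an arbitrary control performs worse than one computed from the optimal control. In model predictive control, however, the optimal control is not known in advance. This raises a question: *how many basis functions does a change of the air flow cost, if the basis has to serve all controls?*

For steady coefficients, the singular values of the Gramians are known to be $O(e^{-c\sqrt\ell})$, which corresponds to $O(L^2)$ basis functions; see [7, 14, 17], and [19] for the relation to Kolmogorov widths. For time-dependent coefficients, optimal spaces at a single instant are constructed in [15]. For switched parabolic equations there are a-posteriori error bounds [10]. We are not aware of an earlier determination of the required dimension, as $\delta\to0$, for a switching flow.

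We show that a single switch squares the dimension if a nondegenerate discontinuity of the velocity change meets a heater. Each further switch at an unknown instant can cost another factor $L^2$. For flows on fixed zones this growth stops at $L^{2d}$, however irregular the time dependence is. In the example of [12] the first switch therefore already reaches the largest possible order. The mechanism is that each switch can create an internal layer in a new space direction, with a thickness independent of those of the earlier layers.

Several of our tools are classical. The first upper bound iterates the analytic-semigroup argument behind [14, 17]. The second combines the parameter trick [2], half-order time derivatives [9] and the logarithmic coordinates of sinc methods [16]. For elliptic problems, related weighted analytic regularity is proved in [4], and the order $L^4$ occurs as an upper bound for $hp$ methods with boundary layers in polygons [3]. Our lower bound uses a trace argument in the manner of [11] and exponential weights as in [1].

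Section 2 contains the problem and the main theorem. The upper and lower bounds are proved in Sections 3 and 4. Section 5 transfers them to optimal controls and to POD. Examples are treated in Section 6, and Section 7 concludes.

## 2 The control problem and its reduced-order models

### 2.1 The state equation

Let $\Omega\subset\mathbb R^d$, $d\ge1$, be a bounded Lipschitz domain with boundary $\Gamma$. We put $Q=(0,T)\times\Omega$, $\Sigma=(0,T)\times\Gamma$, $H=L^2(\Omega)$, $V=H^1(\Omega)$ and $\mathcal U=L^2(0,T;\mathbb R^m)$. The temperature solves

$$
y_t-\lambda\Delta y+v\cdot\nabla y=f\ \text{ in }Q,\qquad \lambda\frac{\partial y}{\partial \mathbf n}+\gamma y=g_{\sf out}+\sum_{i=1}^m u_ib_i\ \text{ on }\Sigma,\qquad y(0)=y_\circ .
$$

This is the state equation of [12], with the heat transfer coefficients absorbed into $\gamma$, $g_{\sf out}$ and $b_i$.

**Assumption 1** *We have $\lambda>0$, $0\le\gamma\in L^\infty(\Gamma)$, $b_i\in L^\infty(\Gamma)$, $f\in L^2(Q)$, $g_{\sf out}\in L^2(\Sigma)$ and $y_\circ\in H$. All flows are measurable with $|v|\le v_{\max}$. The admissible set is $\mathcal U_{\sf ad}=\{u\in\mathcal U\mid u_{\sf a}\le u\le u_{\sf b}\}$, where $u_{\sf a},u_{\sf b}\in\mathcal U$ satisfy $u_{\sf a}\le0$ and $u_{\sf b}\ge1$ componentwise.*

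Assumption 1 is in force throughout. We fix a ball $\mathcal B\supset\mathcal U_{\sf ad}$ in $\mathcal U$, centred at zero and of radius at least one. Functions on $\Gamma$ are regarded as elements of $V'$, and

$$
\langle A_v\varphi,\psi\rangle=\int_\Omega\lambda\nabla\varphi\cdot\nabla\psi+(v\cdot\nabla\varphi)\psi\,\mathrm dx+\int_\Gamma\gamma\varphi\psi\,\mathrm ds\qquad(\varphi,\psi\in V).
$$

The state is $\hat y+\mathcal S_vu$, where $\hat y$ belongs to $u=0$ and $y=\mathcal S_vu$ solves

$$
y'+A_{v(t)}y=\sum_{i=1}^mu_ib_i,\qquad y(0)=0. \tag{1}
$$

The operator $\mathcal S_v:\mathcal U\to L^2(0,T;V)\cap H^1(0,T;V')$ is bounded uniformly in $v$; see [5]. As in [12], only the part $\mathcal S_vu$ is reduced.

### 2.2 The economic optimization problem

Let $y_{\sf a}\le y_{\sf b}$ be state bounds in $L^2(Q)$. Put $\hat y_{\sf a}=y_{\sf a}-\hat y$ and $\hat y_{\sf b}=y_{\sf b}-\hat y$, and let $\pi$ be the pointwise projection onto $[\hat y_{\sf a},\hat y_{\sf b}]$. After elimination of the artificial control, the regularized economic problem of [12] reads

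$$
\min_{u\in\mathcal U_{\sf ad}}J(u)=\frac12\sum_{i=1}^m\sigma_i\|u_i\|_{L^2(0,T)}^2+\frac{\sigma_w}{2\varepsilon^2}\|(I-\pi)(\mathcal S_vu)\|^2_{L^2(Q)} \tag{P}
$$

with fixed $\sigma_i,\sigma_w,\varepsilon>0$. We denote its solution by $\bar u$. For a finite-dimensional space $X\subset V$, let $\mathcal S_v^X$ be the Galerkin solution operator of (1), and let $J^X$ and $\bar u^X$ be the corresponding cost and minimizer. By $P_X$ we denote the $H$-orthogonal projection onto $X$.

**Definition 1.** For a set $\mathcal V$ of flows and finite-dimensional spaces $X\subset H$ we put

$$
e(X,\mathcal V)=\sup_{v\in\mathcal V,\ u\in\mathcal U_{\sf ad}}\|(I-P_X)\mathcal S_vu\|_{L^2(Q)},\qquad N(\delta,\mathcal V)=\min\{\dim X\mid e(X,\mathcal V)\le\delta\}.
$$

Throughout, $\delta>0$ is sufficiently small and $L=\log(1/\delta)$. Constants $c,C>0$ may depend on the fixed data, including the number of switches, but not on $\delta$. We write $\asymp$ for two-sided bounds with such constants.

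### 2.3 Switching flows and zonal flows

Let steady flows $v_0,\dots,v_n$ be given. The set $\mathcal V_n$ consists of all flows with $v(t)=v_j$ on $(t_j,t_{j+1})$, where $0=t_0\le t_1\le\dots\le t_{n+1}=T$ are arbitrary. We write $A_j=A_{v_j}$ and $w_j=v_j-v_{j-1}$.

**Assumption 2** *There is a finite conforming simplicial triangulation $\mathcal T$ of $\overline\Omega$ such that $\gamma$ and all $b_i$ are constant on each boundary facet.*

In this case $\mathcal V_{\mathcal T}$ denotes the set of *zonal flows*, for which $v(t,\cdot)$ is constant on each simplex for almost every $t$. No regularity in time is required.

For the lower bound we need a local condition. If $d=2$ and $n=1$, it says essentially that a line of discontinuity of $v_1-v_0$ ends at a heater.

**Assumption 3** *We have $n\le d-1$. There are a point of $\Gamma$, taken as the origin, a shape function $b=b_i$, an open half-space $\mathbb H$ with $0\in\partial\mathbb H$, and an orthonormal basis $e_1,\dots,e_d$ with $e_1\in\mathbb H$, such that the following holds.*

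a) *Near the origin, $\Omega$ coincides with $\mathbb H$, and $b$ coincides with a bounded function $b_*$ on $\partial\mathbb H$ that is positively homogeneous of degree zero.*

b) *On a set $\mathcal C\subset\Omega$, which is the intersection of an open cone containing $e_1$ with a ball about the origin, $w_j$ equals a constant vector $w_j^\pm$ for $\pm x\cdot e_{j+1}>0$, $1\le j\le n$. The jumps $[w_j]=w_j^+-w_j^-$ satisfy $[w_j]\cdot e_j\ne0$ for $2\le j\le n$.*

c) *With the convention $[w_1]=e_1$ for $n=0$, the function*

$$
\Theta(p)=\int_{\partial\mathbb H}b_*(\zeta)\,\frac{[w_1]\cdot(e_1-\zeta)}{|e_1-\zeta|^{p+d}}\,\mathrm d\zeta,\qquad\operatorname{Re}p>0,
$$

*does not vanish identically.*

*Remark 2.1.* If $b_*$ is a nonzero constant and $e_1$ is normal to $\partial\mathbb H$, then c) means $[w_1]\cdot e_1\neq0$, by symmetry. For $n=0$, Assumption 3 thus follows from Assumption 2 unless all $b_i$ vanish. ◊

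**Theorem 2.1.** *Let Assumption 1 hold.*

1) *We have $N(\delta,\mathcal V_n)\le CL^{2n+2}$. For each single $v\in\mathcal V_n$ we have $N(\delta,\{v\})\le CL^4$.*
2) *Under Assumption 2, $N(\delta,\mathcal V_{\mathcal T})\le CL^{2d}$.*
3) *Under Assumption 3, $N(\delta,\mathcal V_n)\ge cL^{2n+2}$. If $n=1$, then also $N(\delta,\{v\})\ge cL^4$ for each fixed $v\in\mathcal V_1$ with $0<t_1<T$.*

## 3 Upper bounds

### 3.1 The choice of the norm

Let $A_*=I-\Delta$ with Neumann boundary conditions, and let $H_s$ be the Hilbert scale with norms $\|A_*^{s/2}\cdot\|_H$. Then $H_{-1}=V'$, and $H_s=H^s(\Omega)$ for $0\le s\le1$. By the trace theorem, $L^2(\Gamma)$ embeds into $H_{-3/4}$.

Hence $y=\mathcal S_vu$ satisfies $\|y'+\lambda A_*y\|_{L^2(0,T;H_{-3/4})}\le C\|u\|_{\mathcal U}$. Expansion in the eigenfunctions of $A_*$ gives, uniformly in $v$,

$$
\|y\|_{L^2(0,T;H_{5/4})}+\|y\|_{C([0,T];H_{1/4})}+\|y'\|_{L^2(0,T;V')}\le C\|u\|_{\mathcal U}. \tag{2}
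$$

**Lemma 3.1.** *For every finite-dimensional $Y\subset V'$ and every $\delta\in(0,1)$ there is a space $X\subset V$ with $\dim X\le\dim Y$ and the following property. If $y=\mathcal S_vu$, $u\in\mathcal B$ and $\|\operatorname{dist}_{V'}(y,Y)\|_{L^2(0,T)}\le\delta$, then*

$$
\|y-P_Xy\|_{L^2(0,T;V)}+\|y-\mathcal S_v^Xu\|_{L^2(0,T;V)}\le C\delta^{1/9}.
$$

*Proof.* Let $\Pi$ be the spectral projection of $A_*$ for the eigenvalues up to $\Lambda=\delta^{-8/9}$, and put $X=\Pi Y$. Then $y-P_Xy=(I-\Pi)y+(I-P_X)\Pi y$, and the second term lies in the range of $\Pi$. Therefore, for almost every $t$,

$$
\|y-P_Xy\|_V\le\Lambda^{-1/8}\|y\|_{H_{5/4}}+\Lambda^{1/2}\operatorname{dist}_H(\Pi y,X)\le\Lambda^{-1/8}\|y\|_{H_{5/4}}+\Lambda\operatorname{dist}_{V'}(y,Y).
$$

With (2) this bounds the first norm. The function $\theta=P_Xy-\mathcal S^X_vu$ satisfies $\theta(0)=0$ and $\langle\theta'+A_v\theta,\psi\rangle=\langle A_v(P_Xy-y),\psi\rangle$ for $\psi\in X$. The energy estimate bounds the second norm. □

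Replacing $\delta$ by a fixed power of $\delta$ changes $L$ only by a constant factor. Thus the orders in Theorem 2.1 are the same for errors in $V'$, $H$ or $V$, and for the Galerkin error.

### 3.2 Finitely many switches

Each $-A_j$ generates an analytic semigroup on $V'$ and has domain $V$; see [18, Section 3.6]. On $[0,T]$ this semigroup is bounded in $V'$ and $V$, hence in $H_{-3/4}$. Moreover, $\|A_j^pe^{-\tau A_j}\|_{\mathcal L(V')}\le(Cp/\tau)^p$ for $p\ge1$ and $0<\tau\le T$.

**Lemma 3.2.** *There are piecewise polynomials $E_j:[0,T]\to\mathcal L(V')$, with at most $CL$ pieces of degree at most $CL$, such that*

$$
\|E_j(\tau)\|_{\mathcal L(V')}\le C,\qquad\|e^{-\tau A_j}-E_j(\tau)\|_{\mathcal L(H_{-3/4},V')}\le\delta\qquad(0\le\tau\le T).
$$

*In particular, the values of $E_j$ span a space of dimension at most $CL^2$.*

*Proof.* Interpolation between $V'$ and $V$ gives $\|e^{-\tau A_j}-I\|_{\mathcal L(H_{-3/4},V')}\le C\tau^{1/8}$. We can thus take $E_j=I$ on $[0,c\delta^8]$. We cover the rest of $[0,T]$ by $O(L)$ intervals of the form $[\tau,(1+c_0)\tau]$. If $c_0$ is small, the Taylor polynomial of degree $p-1$ has error at most $(Cc_0p)^p/p!\le2^{-p}$ on each of them. Take $p=\lceil\log_2(1/\delta)\rceil$. □

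*Proof of Theorem 2.1, part 1).* We have $(\mathcal S_vu)(t)=\sum_i\int_0^tU(t,s)b_i\,u_i(s)\,\mathrm ds$, where

$$
U(t,s)=e^{-\tau_nA_n}\cdots e^{-\tau_0A_0}
$$

and $\tau_j$ is the length of $(s,t)\cap(t_j,t_{j+1})$. We replace the factors by $E_j(\tau_j)$ one at a time, starting from the left. The exact factors are bounded in $H_{-3/4}$ and the approximate ones in $V'$. Hence $U(t,s)b_i$ changes by at most $C\delta$ in $V'$. The vectors $E_n(\tau_n)\cdots E_0(\tau_0)b_i$ span a space of dimension at most $CL^{2n+2}$, and Lemma 3.1 gives the first claim.

Now let the switching times be fixed. Then $U(t,s)$ is either $e^{-(t-s)A_j}$ or

$$
e^{-(t-t_j)A_j}\,U(t_j,t_{l+1})\,e^{-(t_{l+1}-s)A_l}\qquad\text{with } l<j.
$$

There are only finitely many middle factors, so only the two outer ones have to be replaced. This gives dimension $CL^4$. □

*Remark 3.1.* If the switching times and $t$ are all fixed, only one factor varies, and dimension $O(L^2)$ suffices. This agrees with the decay that [17, Remark 6] anticipates for Gramians at a fixed time. The order $L^4$ arises because one space has to serve all instants. ◊

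### 3.3 Arbitrary time dependence

*Proof of Theorem 2.1, part 2).* Let $v\in\mathcal V_{\mathcal T}$, $u\in\mathcal B$ and $y=\mathcal S_vu$. All constants below are independent of $v$ and $u$.

*Step 1: deformations that preserve the zones.* For a vertex $a$ of $\mathcal T$ with piecewise affine hat function $\phi_a$, and for $\theta\in\mathbb R$, let

$$
\Phi_\theta(x)=\frac{x+(e^\theta-1)\phi_a(x)\,a}{1+(e^\theta-1)\phi_a(x)}.
$$

This map multiplies the barycentric coordinate of $a$ by $e^\theta$ and then renormalizes. It is a piecewise smooth homeomorphism of $\overline\Omega$ with inverse $\Phi_{-\theta}$, and it maps each simplex and each face onto itself. Composition with $\Phi_\theta$ is therefore an automorphism of $H$ and of $V$, and it leaves $v$, $\gamma$ and $b_i$ unchanged.

Put $M_\theta=(D\Phi_\theta)^{-\top}$ and $\rho_\theta=\det D\Phi_\theta$, and let $\rho_\theta^\Gamma$ be the Jacobian of $\Phi_\theta$ within the boundary facets. These quantities are piecewise rational in $(x,e^\theta)$. They extend holomorphically, with values in $L^\infty$, to small complex $\theta$.

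*Step 2: analyticity in $\theta$.* Extend $u$ and $v$ by zero to $t\in\mathbb R$, and let $\omega=1+v_{\max}^2/\lambda$. On the complex space $\mathbb E=L^2(\mathbb R;V)\cap H^{1/2}(\mathbb R;H)$ define $\mathcal A_\theta:\mathbb E\to\mathbb E'$ and $\mathcal F_\theta\in\mathbb E'$ by

$$
\begin{aligned}
\langle\mathcal A_\theta\varphi,\psi\rangle&=\langle\partial_t\varphi,\rho_\theta\psi\rangle+\int_{\mathbb R\times\Omega}\rho_\theta\big(\omega\varphi\psi+\lambda M_\theta\nabla\varphi\cdot M_\theta\nabla\psi+(v\cdot M_\theta\nabla\varphi)\psi\big)+\int_{\mathbb R\times\Gamma}\rho^\Gamma_\theta\gamma\varphi\psi,\\
\langle\mathcal F_\theta,\psi\rangle&=\sum_{i=1}^m\int_{\mathbb R\times\Gamma}e^{-\omega t}\rho^\Gamma_\theta u_ib_i\psi .
\end{aligned}
$$

The first term pairs $H^{-1/2}(\mathbb R;H)$ with $H^{1/2}(\mathbb R;H)$. Since $\rho_\theta$ does not depend on $t$, both $\mathcal A_\theta$ and $\mathcal F_\theta$ are holomorphic and uniformly bounded near $\theta=0$.

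Let $\mathcal A^\circ$ be $\mathcal A_0$ without the convection term. Fourier transformation in $t$ and the Lax-Milgram lemma show that $\mathcal A^\circ$ is an isomorphism. They also give $\|\nabla(\mathcal A^\circ)^{-1}g\|_{L^2}\le(4\lambda\omega)^{-1/2}\|g\|_{L^2}$ for $g\in L^2(\mathbb R;H)$. Thus $v\cdot\nabla(\mathcal A^\circ)^{-1}$ has norm at most $1/2$ on $L^2(\mathbb R;H)$, and $\mathcal A_0$ is invertible uniformly in $v$. By a Neumann series, $\mathcal A_\theta^{-1}\mathcal F_\theta$ is holomorphic and uniformly bounded on a fixed disc $|\theta|\le\theta_0$.

Extend $y$ by zero for $t<0$, and by solving (1) for $t>T$. Then $e^{-\omega t}y$ belongs to $L^2(\mathbb R;V)\cap H^1(\mathbb R;V')\subset\mathbb E$ and equals $\mathcal A_0^{-1}\mathcal F_0$. By Step 1 and a change of variables, $\mathcal A_\theta^{-1}\mathcal F_\theta=e^{-\omega t}y\circ\Phi_\theta$ for real $\theta$. Cauchy's estimates give

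$$
\big\|\partial_\theta^p(y\circ\Phi_\theta)|_{\theta=0}\big\|_{L^2(Q)}\le C\,p!\,\theta_0^{-p}\qquad(p\ge0). \tag{3}
$$

*Step 3: approximation.* On a simplex $Z$ with barycentric coordinates $\phi_0,\dots,\phi_d$ we introduce the coordinates $\xi_i=\log(\phi_i/\phi_0)$, $\xi\in\mathbb R^d$. Then $\mathrm dx=d!\,|Z|\,\phi_0\cdots\phi_d\,\mathrm d\xi$, and the logarithm of this weight is Lipschitz continuous in $\xi$. The map $\Phi_\theta$ of the $i$-th vertex is the translation $\xi_i\mapsto\xi_i+\theta$. Hence (3) bounds $\partial_{\xi_i}^py$ in $L^2((0,T)\times Z)$.

Tile $\mathbb R^d$ by cubes of side $h=\min\{1,\theta_0/2\}$. On each cube the weight is uniformly comparable to a constant. On each cube we project onto the polynomials of degree less than $p$ in each variable. By Taylor's formula, the $L^2$-error is at most $\frac{h^p}{p!}\sum_i\|\partial_{\xi_i}^py\|_{L^2}$. Summing the squares over all cubes and using (3), we obtain a total error of at most $C2^{-p}$.

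We keep only the cubes that meet $[-p,p]^d$. On the others some $\phi_i$ is smaller than $e^{-p}$, so they form a part of $Z$ of volume at most $Ce^{-p}$. Since $V$ embeds into $L^r(\Omega)$ for some $r>2$, omitting them causes an error of at most $Ce^{-cp}$. The resulting space has dimension at most $Cp^{2d}$ and is independent of $u$ and $v$. Choose $p$ proportional to $L$. □

## 4 Lower bounds

In this section Assumption 3 holds. We use a large parameter $k$ and put $\Lambda=e^k$ and $M=\lfloor k^2/20\rfloor$.

### 4.1 Dilations of a layer profile

Let $F(|x|)$ be the decaying fundamental solution of $1-\Delta$ in $\mathbb R^d$. Then $F'(s)=-(2\pi)^{-d/2}s^{1-d/2}\mathrm K_{d/2}(s)$, with the modified Bessel function $\mathrm K_{d/2}$. By reflection,

$$
G(x)=2\int_{\partial\mathbb H}b_*(\zeta)F(|x-\zeta|)\,\mathrm d\zeta
$$

is a weak solution of $(1-\Delta)G=0$ in $\mathbb H$ with Neumann datum $b_*$. Let $x_\perp=\operatorname{dist}(x,\partial\mathbb H)$. The derivatives of $F(|x|)$ of order $l=1,2$ are $O(|x|^{2-d-l}e^{-|x|/2})$. Therefore

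$$
|G|\le C,\qquad|\nabla G(x)|\le C(1+|\log x_\perp|)e^{-x_\perp/4},\qquad|\nabla^2G(x)|\le C/x_\perp. \tag{4}
$$

We define the profiles $h_0(s)=[w_1]\cdot\nabla G(se_1)$ and $h_j(s)=e^{-s}$ for $j\ge1$, where $s>0$.

**Lemma 4.1.** *There is $\kappa\ge1$ such that the following holds for large $k$, with $I_k=[\Lambda^{-\kappa},\Lambda^\kappa]$. For each profile $h$ there are $a_1,\dots,a_M\in[1,\Lambda]$ and functions $\psi_1,\dots,\psi_M$ with*

$$
\int_{I_k}h(a_is)\psi_l(s)\,\mathrm ds=\delta_{il},\qquad\|\psi_l\|_{L^1(I_k)}\le\Lambda^\kappa .
$$

*Proof. Step 1: the Mellin transform.* Let $\tilde h(p)=\int_0^\infty s^{p-1}h(s)\,\mathrm ds$. For $j\ge1$ we have $\tilde h_j(p)=\Gamma(p)$. For $h_0$ we replace $\zeta$ by $s\zeta$ in the integral for $\nabla G(se_1)$ and use

$$
\int_0^\infty s^{\mu-1}\mathrm K_\nu(s)\,\mathrm ds=2^{\mu-2}\,\Gamma\big(\tfrac{\mu-\nu}2\big)\Gamma\big(\tfrac{\mu+\nu}2\big)\qquad(\operatorname{Re}\mu>\nu\ge0);
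$$

see [13, Section 10.43]. This gives

$$
\tilde h_0(p)=-\pi^{-d/2}\,2^{p-1}\,\Gamma\big(\tfrac p2\big)\Gamma\big(\tfrac{p+d}2\big)\,\Theta(p).
$$

The function $\operatorname{dist}(e_1,\partial\mathbb H)^p\,\Theta(p)$ is bounded and holomorphic for $\operatorname{Re}p\ge1/2$, and it is not identically zero. The boundary values of such a function have a finite logarithmic integral [6, Chapter II]:

$$
\int_{\mathbb R}\frac{\big|\log|\Theta(\frac12+\mathrm i\omega)|\big|}{1+\omega^2}\,\mathrm d\omega<\infty.
$$

The integral of the numerator over $[-k,k]$ is thus $O(k^2)$. By Chebyshev's inequality and Stirling's formula, there are a constant $C_1$ and sets $\mathcal E_k\subset[-k,k]$ of measure at most $k/8$ such that, for each profile,

$$
|\tilde h(\tfrac12+\mathrm i\omega)|\ge\Lambda^{-C_1}\qquad\text{for }\omega\in[-k,k]\setminus\mathcal E_k. \tag{5}
$$

*Step 2: counting.* Consider the span of the functions $\sin(\pi l\tau/k)$ on $(0,k)$, $1\le l\le k^2/(2\pi)$, extended by zero. Its elements satisfy $\|\varphi'\|_{L^2}\le\frac k2\|\varphi\|_{L^2}$. Hence at most a quarter of their Fourier energy lies outside $[-k,k]$.

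By Bessel's inequality, the quadratic form $\frac1{2\pi}\int_{\mathcal E_k}|\hat\varphi|^2$ has trace at most $k|\mathcal E_k|/(2\pi)\le k^2/(16\pi)$ on this span. At most $k^2/(4\pi)$ of its eigenvalues exceed $1/4$. Consequently there is a subspace of dimension at least $M$ whose elements have at least half of their Fourier energy in $[-k,k]\setminus\mathcal E_k$.

For a unit vector $\varphi$ of this subspace let

$$
f_\varphi(s)=\int_0^k\varphi(\tau)e^{\tau/2}h(e^\tau s)\,\mathrm d\tau .
$$

Plancherel's theorem in the variable $\log s$ and (5) give $\|f_\varphi\|_{L^2(0,\infty)}\ge\Lambda^{-C_1}/2$. Any space $Y\subset L^2(0,\infty)$ with $\dim Y<M$ is orthogonal to one of these $f_\varphi$. Therefore

$$
\tfrac12\Lambda^{-C_1}\le\operatorname{dist}(f_\varphi,Y)\le\Lambda^{1/2}\max_{1\le a\le\Lambda}\operatorname{dist}(h(a\,\cdot),Y).
$$

Put $C_2=C_1+1$. By (4) we can choose $\kappa\ge2C_2$ so large that all $h(a\,\cdot)$, $1\le a\le\Lambda$, have $L^2$-norm at most $\Lambda^{-C_2}$ outside $I_k$. For large $k$ it follows that

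$$
\max_{1\le a\le\Lambda}\operatorname{dist}_{L^2(I_k)}(h(a\,\cdot),Y)\ge\Lambda^{-C_2}\qquad\text{whenever }\dim Y<M. \tag{6}
$$

*Step 3: the nodes.* Choose $a_1,\dots,a_M$ so as to maximize the Gram determinant of the functions $h(a_i\,\cdot)$ in $L^2(I_k)$. By (6) the maximum is positive. By maximality and (6), each of these functions has distance at least $\Lambda^{-C_2}$ from the span of the others. The dual basis thus satisfies $\|\psi_l\|_{L^2}\le\Lambda^{C_2}$, and so $\|\psi_l\|_{L^1}\le\Lambda^{C_2+\kappa/2}\le\Lambda^\kappa$. □

### 4.2 Nested layers

Let $B_R$ be the ball of radius $R$ about the origin. We first record a local stability estimate.

**Lemma 4.2.** *Let $R\ge16$, $a\ge1$, $|\tilde v|\le1/4$ and $0\le\tilde\gamma\in L^\infty$. Let $D=B_R$ or $D=B_R\cap\mathbb H$. Suppose that $\varphi\in H^1(D)$ satisfies*

$$
\Big|\int_D\nabla\varphi\cdot\nabla\psi+a^2\varphi\psi+(\tilde v\cdot\nabla\varphi)\psi+\int_{B_R\cap\partial\mathbb H}\tilde\gamma\varphi\psi\Big|\le\eta\|\psi\|_{H^1(D)}
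$$

*for all $\psi\in H^1(D)$ that vanish outside $B_{3R/4}$, where the boundary term is omitted if $D=B_R$. Then, with an absolute constant $C$,*

$$
\|\nabla\varphi\|_{L^2(D\cap B_{R/2})}\le C\big(\eta+e^{-R/16}\|\varphi\|_{L^2(D)}\big).
$$

*Proof.* Put $\chi(\xi)=\big(\min\{1,e^{-(|\xi|-R/2)/4}\}-e^{-R/16}\big)_+$, $S=\|\chi\varphi\|_{H^1(D)}$ and $\beta=e^{-R/16}\|\varphi\|_{L^2(D)}$. Then $\|\varphi\nabla\chi\|_{L^2}\le(S+\beta)/4$. We test with $\chi^2\varphi$, use $\nabla\varphi\cdot\nabla(\chi^2\varphi)=|\nabla(\chi\varphi)|^2-\varphi^2|\nabla\chi|^2$, and drop the nonnegative boundary term. This yields

$$
S^2\le\tfrac18S^2+\tfrac1{16}S(S+\beta)+\tfrac1{16}(S+\beta)^2+2\eta(S+\beta).
$$

Hence $S\le C(\eta+\beta)$. On $B_{R/2}$ the function $\chi$ is constant and at least $1/2$. □

For large $z_j$, the resolvents $\mathcal R_j=(z_j+A_j)^{-1}:V'\to V$ are uniformly bounded. We define

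$$
g_0=\mathcal R_0b,\qquad g_j=\mathcal R_j(w_j\cdot\nabla g_{j-1})\qquad(1\le j\le n).
$$

If $z_0\ll z_1\ll\dots\ll z_j$, then $\nabla g_j$ is locally a product of $j+1$ profiles, in the following sense.

**Lemma 4.3.** *Let $0\le j\le n$ and $\alpha\ge1$. There are exponents $\nu_0,\dots,\nu_j,\nu\ge\alpha$ such that the following holds for all large $k$. For $a\in[1,\Lambda]^{j+1}$ and $s\in I_k^{j+1}$ put $r_i=\Lambda^{-\nu_i}$, $z_i=\lambda a_i^2/r_i^2$ and*

$$
\mu_0=\lambda,\quad\mu_i=\frac{2\lambda a_i}{r_i}\mu_{i-1},\qquad q_0=\nabla G(a_0s_0e_1),\quad q_i=([w_i]\cdot q_{i-1})\,e^{-a_is_i}e_{i+1}.
$$

*Then the ball $B(s)$ with centre $\sum_{i=0}^jr_is_ie_{i+1}$ and radius $\Lambda^{-\nu}$ lies in $\mathcal C$, and*

$$
\Big(\frac1{|B(s)|}\int_{B(s)}|\mu_j\nabla g_j-q_j|^2\,\mathrm dx\Big)^{1/2}\le\Lambda^{-\alpha}. \tag{7}
$$

*Proof.* We use induction on $j$. By (4) we have $|q_i|\le Ck$. Put

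$$
R=\Lambda^{\kappa+1},\qquad\vartheta=\Lambda^{-\alpha-\kappa-1},\qquad\alpha'=\alpha+2+\tfrac d2(\alpha+2\kappa+2),\qquad x'=\sum_{i<j}r_is_ie_{i+1}.
$$

Let $\varphi(\xi)=\mu_jr_j^{-1}g_j(x'+r_j\xi)$, and let $B'$ be the ball of radius $\vartheta$ about $s_je_{j+1}$. We shall choose the exponents, a domain $D$ as in Lemma 4.2 with $B'\subset D\cap B_{R/2}$, and a function $\varphi_*$ such that:

(i) $\varphi-\varphi_*$ satisfies the hypothesis of Lemma 4.2 with $\eta\le CR^{d/2}\Lambda^{1-\alpha'}$, and its $L^2(D)$-norm is bounded by a fixed power of $\Lambda$;

(ii) $\nabla\varphi_*(s_je_{j+1})=q_j$, and $\nabla\varphi_*$ has Lipschitz constant at most $Ck\Lambda^\kappa$ on $B'$.

The factor $e^{-R/16}$ decays faster than any power of $\Lambda$. By Lemma 4.2, the root mean square of $\nabla\varphi-q_j$ over $B'$ is then at most

$$
C(R/\vartheta)^{d/2}\Lambda^{1-\alpha'}+Ck\Lambda^\kappa\vartheta\le Ck\Lambda^{-\alpha-1}.
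$$

This proves (7) with $B(s)=x'+r_jB'$, that is, with $\Lambda^{-\nu}=r_j\vartheta$. In both cases below, the $L^2$-bound in (i) follows from $\|g_j\|_V\le C$ and the formula for $\varphi_*$.

*The case $j=0$.* Take $\nu_0=\alpha'$, $D=B_R\cap\mathbb H$ and $\varphi_*(\xi)=a_0^{-1}G(a_0\xi)$. Since $r_0R\to0$ and $\vartheta/s_0\to0$ uniformly, Assumption 3 a) applies on $r_0D$, and $B(s)\subset\mathcal C$. The function $\varphi$ solves

$$
(a_0^2-\Delta+\tilde v\cdot\nabla)\varphi=0\ \text{ in }D,\qquad\frac{\partial\varphi}{\partial\mathbf n}+\tilde\gamma\varphi=b_*\ \text{ on }B_R\cap\partial\mathbb H,
$$

where $\tilde v=r_0v_0(r_0\,\cdot)/\lambda$ and $\tilde\gamma=r_0\gamma(r_0\,\cdot)/\lambda$. By homogeneity of $b_*$, the function $\varphi_*$ solves the same problem with $\tilde v=0$ and $\tilde\gamma=0$. The trace inequality on $D$ is uniform in $R\ge1$. Hence (4) gives $\eta\le Cr_0\|\varphi_*\|_{H^1(D)}\le Cr_0R^{d/2}$, which proves (i). The last bound in (4) gives (ii).

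*The step from $j-1$ to $j$.* Apply the lemma for $j-1$ with $\alpha'$ in place of $\alpha$. This fixes $\nu_0,\dots,\nu_{j-1}$ and gives a ball in $\mathcal C$ with centre $x'$. Choose $r_j$ so that the radius of this ball equals $r_jR$, and take $D=B_R$. Then $r_j\le\Lambda^{-\alpha'}$ and $B(s)\subset\mathcal C$. With $\tilde v=r_jv_j(x'+r_j\,\cdot)/\lambda$ we have

$$
(a_j^2-\Delta+\tilde v\cdot\nabla)\varphi=2a_j\,\big(w_j\cdot\mu_{j-1}\nabla g_{j-1}\big)(x'+r_j\xi)\qquad\text{in }D.
$$

Let $f^\pm=w_j^\pm\cdot q_{j-1}$ and $\xi_{j+1}=\xi\cdot e_{j+1}$, and note that $x'\cdot e_{j+1}=0$. By the induction hypothesis, the right-hand side equals $2a_jf^\pm$ for $\pm\xi_{j+1}>0$, up to an error of at most $CR^{d/2}\Lambda^{1-\alpha'}$ in $L^2(D)$. The function

$$
\varphi_*(\xi)=a_j^{-1}\big(2f^\pm\mp(f^+-f^-)e^{-a_j|\xi_{j+1}|}\big)\qquad\text{for }\pm\xi_{j+1}\ge0
$$

is continuously differentiable and satisfies

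$$
(a_j^2-\Delta)\varphi_*=2a_jf^\pm,\qquad\nabla\varphi_*=(f^+-f^-)e^{-a_j|\xi_{j+1}|}e_{j+1}.
$$

This gives (ii). Since $|\tilde v\cdot\nabla\varphi_*|\le Ckr_j$, it also gives (i). □

### 4.3 From trajectories to the lower bound

**Lemma 4.4.** *Let $X\subset V$ be finite-dimensional, and suppose that $\|\operatorname{dist}_V(\mathcal S_vu,X)\|_{L^2(0,T)}\le\eta$ for all $v\in\mathcal V_n$ and $u\in\mathcal U_{\sf ad}$. Then, for all large $z_0,\dots,z_n$,*

$$
\operatorname{dist}_V(\mathcal R_n\cdots\mathcal R_0b,X)\le Cz_0\big(\eta+e^{-c\min_jz_j}\big).
$$

*If $n=1$, the hypothesis is needed only for one flow with $0<t_1<T$.*

*Proof.* We use only the heater $b=b_i$. For $n=0$ take $u_i\equiv1$ and $y=\mathcal S_vu$. Integration by parts in (1) gives

$$
\mathcal R_0b=z_0\int_0^Te^{-z_0t}y(t)\,\mathrm dt+e^{-z_0T}\mathcal R_0\big(b+z_0y(T)\big),
$$

which proves the claim.

For $n\ge1$ fix $t_1\in(0,T)$, put $\tau_*=\min\{t_1,(T-t_1)/n\}$, and let

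$$
\tilde{\mathcal R}_j=\int_0^{\tau_*}e^{-z_j\tau}e^{-\tau A_j}\,\mathrm d\tau=\big(I-e^{-z_j\tau_*}e^{-\tau_*A_j}\big)\mathcal R_j .
$$

Take $u_i(t)=e^{-z_0(t_1-t)}$ on $(t_1-\tau_*,t_1)$ and $u_i=0$ elsewhere. This control is admissible, and $y(t_1)=\tilde{\mathcal R}_0b$. For $\tau_1,\dots,\tau_n\in(0,\tau_*)$ choose the switching times $t_{j+1}=t_j+\tau_j$, $1\le j<n$. Then

$$
y(t_n+\tau_n)=e^{-\tau_nA_n}\cdots e^{-\tau_1A_1}\tilde{\mathcal R}_0b.
$$

Multiply by $e^{-z_1\tau_1-\dots-z_n\tau_n}$ and integrate, first over $\tau_n$ and then over the other variables. We obtain $\operatorname{dist}_V(\tilde{\mathcal R}_n\cdots\tilde{\mathcal R}_0b,X)\le C\eta$. Finally, $\|\tilde{\mathcal R}_j-\mathcal R_j\|_{\mathcal L(V',V)}\le Ce^{-z_j\tau_*}$. □

*Proof of Theorem 2.1, part 3).* Let $N$ be the minimal dimension in question. By Lemma 3.1 there is a space $X\subset V$ with $\dim X\le N$ to which Lemma 4.4 applies with $\eta=C\delta^{1/9}$.

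*Step 1: an almost biorthogonal system.* Apply Lemma 4.1 to each $h_j$, and denote the nodes and dual functions by $a^j_i$ and $\psi^j_l$. Apply Lemma 4.3 with $j=n$ and $\alpha=\kappa(n+1)+1$. For $\mathbf i\in\{1,\dots,M\}^{n+1}$ let $g_{\mathbf i}$ be the function $\mu_ng_n$ for the parameters $a_j=a^j_{i_j}$. By construction,

$$
e_{n+1}\cdot q_n=c_*\prod_{j=0}^nh_j(a_js_j),\qquad c_*=\prod_{j=2}^n[w_j]\cdot e_j\ne0.
$$

The balls $B(s)$ do not depend on $a$. Hence we can define functionals on $V$ by

$$
f_{\mathbf l}(\varphi)=\frac1{c_*}\int_{I_k^{n+1}}\prod_{j=0}^n\psi^j_{l_j}(s_j)\;\frac1{|B(s)|}\int_{B(s)}e_{n+1}\cdot\nabla\varphi\,\mathrm dx\,\mathrm ds .
$$

Lemma 4.1 and (7) give

$$
\|f_{\mathbf l}\|_{V'}\le\Lambda^C,\qquad|f_{\mathbf l}(g_{\mathbf i})-\delta_{\mathbf{il}}|\le C\Lambda^{-1}. \tag{8}
$$

*Step 2: the $g_{\mathbf i}$ are close to a slightly larger space.* As operators from $V$ to $V'$,

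$$
w_j\cdot\nabla=\mathcal R_j^{-1}-\mathcal R_{j-1}^{-1}+(z_{j-1}-z_j).
$$

Inserting this into the definition of $g_n$ produces $3^n$ terms. One of them is

$$
\prod_{j=1}^n(z_{j-1}-z_j)\;\mathcal R_n\cdots\mathcal R_0b.
$$

In every other term some $\mathcal R_j$ is cancelled by an adjacent $\mathcal R_j^{-1}$. Such a term depends on $z_j$ only through the factor on the other side of $\mathcal R_j$, so it is an affine function of $z_j$. Its values on our product grid therefore span a space of dimension at most $2M^n$.

Adding these spaces to $X$ gives a space $X'\subset V$ with $\dim X'\le N+2\cdot3^nM^n$. We have $\lambda\Lambda^2\le z_j\le\Lambda^C$ and $\mu_n\le\Lambda^C$. Thus Lemma 4.4 yields

$$
\operatorname{dist}_V(g_{\mathbf i},X')\le\Lambda^C\big(\delta^{1/9}+e^{-c\Lambda^2}\big). \tag{9}
$$

*Step 3: conclusion.* Choose $k=c_1L$ with a small constant $c_1>0$. By (9), the estimate (8) remains true when each $g_{\mathbf i}$ is replaced by its nearest point in $X'$. Since $M^{n+1}/\Lambda\to0$, the resulting matrix is strictly diagonally dominant. The $M^{n+1}$ nearest points are therefore linearly independent, and

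$$
N\ge M^{n+1}-2\cdot3^nM^n\ge cL^{2n+2}.\qquad\square
$$

## 5 Consequences for optimal controls and POD

### 5.1 The error in the optimal control

One might hope that fewer basis functions are needed if only the optimal control is of interest. This is not so when the state bounds are allowed to vary.

Let $e_{\sf opt}(X,\mathcal V)$ be the supremum of $\|\bar u-\bar u^X\|_{\mathcal U}$ over $v\in\mathcal V$ and over all bounds with $\hat y_{\sf b}=\hat y_{\sf a}+1$ and $\|\hat y_{\sf a}\|_{L^2(Q)}\le1+|Q|^{1/2}$. Let $N_{\sf opt}(\delta,\mathcal V)$ be the least dimension of a space $X\subset V$ with $e_{\sf opt}(X,\mathcal V)\le\delta$.

**Theorem 5.1.** *For every set $\mathcal V$ of flows, with constants that also depend on $\sigma_i$, $\sigma_w$ and $\varepsilon$,*

$$
N(C\delta,\mathcal V)\le N_{\sf opt}(\delta,\mathcal V)\le N(c\delta^{18},\mathcal V).
$$

*In particular, Theorem 2.1 holds with $N_{\sf opt}$ in place of $N$.*

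*Proof.* Put $\beta=\sigma_w/\varepsilon^2$. The gradient $\nabla J(u)=(\sigma_iu_i)_i+\beta\mathcal S_v^\star(I-\pi)(\mathcal S_vu)$ is Lipschitz continuous and strongly monotone, uniformly in the flow and the bounds. The same holds for $\nabla J^X$. The variational inequalities for $\bar u$ and $\bar u^X$ give

$$
c\|\bar u-\bar u^X\|^2_{\mathcal U}\le\langle\nabla J^X(\bar u)-\nabla J(\bar u),\bar u-\bar u^X\rangle_{\mathcal U}\le C\sup_{u\in\mathcal U_{\sf ad}}\|(\mathcal S_v-\mathcal S^X_v)u\|_{L^2(Q)}.
$$

With Lemma 3.1 this proves the second inequality.

For the first one, let $v\in\mathcal V$ and $u\in\mathcal U_{\sf ad}$ satisfy $e_*=\|(I-P_X)\mathcal S_vu\|_{L^2(Q)}>0$, and put $g=(I-P_X)\mathcal S_vu/e_*$. Choose $\hat y_{\sf a}=g$ where $g\ge0$ and $\hat y_{\sf a}=g-1$ elsewhere. Then $\pi(0)=g$. Since $g(t)\perp X$, we have $\nabla J^X(0)=0$ and hence $\bar u^X=0$. On the other hand, $\langle\nabla J(0),u\rangle_{\mathcal U}=-\beta e_*$. Therefore

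$$
0\le\langle\nabla J(\bar u),u-\bar u\rangle_{\mathcal U}\le-\beta e_*+C\|\bar u\|_{\mathcal U}.
$$

This shows $e(X,\mathcal V)\le Ce_{\sf opt}(X,\mathcal V)$. □

### 5.2 The number of training runs

Fix $v\in\mathcal V_n$ and training controls $u^1,\dots,u^K\in\mathcal B$. Let $X^\ell$ be a POD space of rank $\ell$ in $H$ for the snapshots $y^k=\mathcal S_vu^k$, and let $\lambda_i$ be the POD eigenvalues. We recall from [8] that

$$
\Delta_\ell:=\sum_{i>\ell}\lambda_i=\sum_{k=1}^K\|(I-P_{X^\ell})y^k\|^2_{L^2(Q)}=\min_{\dim X\le\ell}\sum_{k=1}^K\|(I-P_X)y^k\|^2_{L^2(Q)}.
$$

*Truncation at tolerance $\eta$* means that $\ell$ is the least rank with $\Delta_\ell\le\eta$.

**Theorem 5.2.** *Let $v\in\mathcal V_n$ be fixed.*

1) *We have $\Delta_\ell\le CK\exp(-c\sqrt{\ell/K})$, with constants independent of $\ell$, $K$ and the training controls.*
2) *Let $n=1$, $0<t_1<T$ and $\mu>0$, and let Assumption 3 hold. If truncation at tolerance $\delta^\mu$ gives $e(X^\ell,\{v\})\le\delta$, then $K\ge c_\mu L^2$.*
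3) *There are $K\le CL^2$ piecewise polynomial training controls for which truncation at tolerance $\delta^{13}$ gives $\ell\le CL^4$ and $e(X^\ell,\{v\})\le\delta$.*

*Proof.* 1) For $t\in[t_j,t_{j+1}]$ we have

$$
y^k(t)=e^{-(t-t_j)A_j}y^k(t_j)+\sum_{i=1}^m\int_{t_j}^te^{-(t-s)A_j}b_i\,u_i^k(s)\,\mathrm ds .
$$

By Lemma 3.2, all snapshots are within $C\delta$, in $V'$, of the span of the vectors $E_j(\tau)y^k(t_j)$ and $E_j(\tau)b_i$. This span has dimension at most $CKL^2$. Lemma 3.1 gives $\Delta_\ell\le CK\delta^{2/9}$ whenever $\ell\ge CKL^2$. Together with $\Delta_0\le CK$ this proves the claim.

2) We may assume $K\le L^2$. Part 1) then gives $\ell\le C_\mu KL^2$, whereas Theorem 2.1 gives $\ell\ge cL^4$.

3) Apply Lemma 3.2 with accuracy $\delta^6$. Let $\mathcal U_\delta$ consist of the controls whose components on each $(t_j,t_{j+1})$ are piecewise polynomials with the breakpoints and degree of $s\mapsto E_j(t_{j+1}-s)$. We train with an orthonormal basis of $\mathcal U_\delta$. Then $K\le CL^2$, and part 1) gives $\ell\le CL^4$. We shall use the interpolation inequality

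$$
\|\varphi\|_H\le\|\varphi\|_{V'}^{1/5}\|\varphi\|_{H_{1/4}}^{4/5}. \tag{10}
$$

For $\tilde u\in\mathcal U_\delta\cap\mathcal B$, the function $t\mapsto\operatorname{dist}_H((\mathcal S_v\tilde u)(t),X^\ell)$ has $L^2$-norm at most $C\Delta_\ell^{1/2}$, by the Cauchy-Schwarz inequality. By (2) and (10) it is uniformly Hölder continuous with exponent $1/10$. Its maximum is therefore at most $C\Delta_\ell^{1/12}\le C\delta^{13/12}$.

Next let $u\in\mathcal B$ vanish after some $t_j$, and let $\tilde u$ be its orthogonal projection onto $\mathcal U_\delta$. Then $\tilde u$ also vanishes after $t_j$, and

$$
\int_{t_l}^{t_{l+1}}E_l(t_{l+1}-s)b_i\,(u_i-\tilde u_i)(s)\,\mathrm ds=0\qquad\text{for all } l,i.
$$

Hence, for $t\ge t_j$, the state $(\mathcal S_v(u-\tilde u))(t)$ has norm at most $C\delta^6$ in $V'$. By (2) and (10) it has norm at most $C\delta^{6/5}$ in $H$.

Finally, let $u\in\mathcal B$ be arbitrary and $t\in[t_j,t_{j+1}]$. Let $u^-$ be the restriction of $u$ to $(0,t_j)$. Let $u^+$ be its restriction to $(t_j,t)$, translated so as to end at $t_{j+1}$. Both are extended by zero. Since the flow is steady on $(t_j,t_{j+1})$,

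$$
(\mathcal S_vu)(t)=(\mathcal S_vu^-)(t)+(\mathcal S_vu^+)(t_{j+1}).
$$

The two preceding estimates apply to both terms. Thus $e(X^\ell,\{v\})\le C(\delta^{6/5}+\delta^{13/12})\le\delta$. □

## 6 Examples

### 6.1 The test example of Mechelli and Volkwein

In [12, Section 6] the data are $\Omega=(0,1)^2$, $T=1$ and $0\le u_i\le7$. The four shape functions are characteristic functions of boundary segments, the first being $\{0\}\times[0,\frac14]$. We take $\gamma=1$ on the heaters and $\gamma=0.03$ elsewhere. At $t_1=\frac12$ the flow switches from

$$
v_0=(-1.6,\,0.5)\,\chi_{\{3\le4x_1+12x_2\le13\}}\qquad\text{to}\qquad v_1=(-0.6,\,1.5)\,\chi_{\{0.5\le x_1+x_2\le1.5\}}.
$$

We call this flow $v^{\sf test}$. Let $v_{\max}\ge2$, and let $\mathcal T$ be a triangulation that resolves the two strips and the heaters.

**Theorem 6.1.** *For these data,*

$$
N(\delta,\{v_0\})\asymp N(\delta,\{v_1\})\asymp L^2,\qquad N(\delta,\{v^{\sf test}\})\asymp N(\delta,\mathcal V_{\mathcal T})\asymp L^4 .
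$$

*The same orders hold for $N_{\sf opt}$, and all parts of Theorem 5.2 apply to $v^{\sf test}$.*

*Proof.* Assumption 2 holds and $v^{\sf test}\in\mathcal V_{\mathcal T}$. By Remark 2.1 and Theorems 2.1 and 5.1, it remains to verify Assumption 3 for $n=1$.

The line $4x_1+12x_2=3$ meets the wall at $(0,\frac14)$, the end of the first heater. We move this point to the origin and take $e_1=(3,-1)/\sqrt{10}$ and $e_2=(1,3)/\sqrt{10}$. Near this point $v_1=0$. Hence a) and b) hold with $w_1^+=(1.6,-0.5)$ and $w_1^-=0$, and

$$
\Theta(p)=\int_0^\infty\frac{(1.6,-0.5)\cdot(e_1+(0,\zeta))}{|e_1+(0,\zeta)|^{p+2}}\,\mathrm d\zeta .
$$

For large $\zeta$ the integrand is $-\frac12\zeta^{-1-p}+O(\zeta^{-2})$, uniformly in $0<p\le1$. Thus $\Theta(p)\to-\infty$ as $p\downarrow0$, which proves c). □

*Remark 6.1.* Fix any finite set of training controls, for instance a constant control or the optimal one, as in [12]. Then $\Delta_\ell\le Ce^{-c\ell^{1/2}}$, whereas every space $X$ of dimension $\ell$ has $e(X,\{v^{\sf test}\})\ge ce^{-C\ell^{1/4}}$. Hence no estimate $e(X^\ell,\{v^{\sf test}\})\le C\Delta_\ell^\theta$ can hold for all $\ell$, for any $\theta>0$. The same is true of $e_{\sf opt}$. This supports the use of a-posteriori estimates in [12]. ◊

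### 6.2 A cascade of shear flows

Let $\Omega=(0,1)\times(-1,1)^{d-1}$, let $\gamma$ be constant, and let the only shape function be the characteristic function of the face $x_1=0$. Let $\mathcal T$ resolve the coordinate hyperplanes, and let $v_{\max}\ge\sqrt d$. With the standard basis $e_1,\dots,e_d$ we define the divergence-free flows

$$
v_j=\sum_{i=1}^j\operatorname{sign}(x_{i+1})\,e_i\qquad(0\le j\le d-1).
$$

For $j\ge d$ let $v_j$ be any steady zonal flow.

**Theorem 6.2.** *For these data and every $n\ge0$, we have $N(\delta,\mathcal V_n)\asymp L^{2\min\{n+1,d\}}$.*

*Proof.* The upper bound follows from parts 1) and 2) of Theorem 2.1. For $n\le d-1$ we have $[w_j]=2e_j$ for $1\le j\le n$, so Assumption 3 holds by Remark 2.1, and part 3) applies. For $n\ge d$ we use $\mathcal V_{d-1}\subset\mathcal V_n$. □

For $d=3$ the orders are thus $L^2$, $L^4$ and $L^6$ for no switch, one switch, and two or more switches at unknown instants. If the instants are known, $O(L^4)$ basis functions suffice for any fixed number of switches.

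## 7 Conclusions

For zonal air flows with $n$ switches at unknown instants, the worst-case dimension of a control-independent reduced space is of order $\log^{2\min\{n+1,d\}}(1/\delta)$. In the example of [12], the single switch raises the order from $\log^2(1/\delta)$ to $\log^4(1/\delta)$, and no further bounded time dependence on the same zones raises it again. For that example POD attains the optimal order with $O(\log^2(1/\delta))$ training runs, and this order of runs is necessary under truncation at any fixed power of $\delta$.

These statements are asymptotic and concern the undiscretized equation. We have not determined the constants. The exact order for smooth switching flows, or for discontinuities that stay away from the heaters, is not settled here.

## References

1. Agmon, S.: Lectures on Exponential Decay of Solutions of Second-Order Elliptic Equations. Princeton University Press, Princeton (1982)
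2. Angenent, S.B.: Nonlinear analytic semiflows. Proc. Roy. Soc. Edinburgh Sect. A **115**, 91–107 (1990)
3. Banjai, L., Melenk, J.M., Schwab, C.: $hp$-FEM for reaction-diffusion equations II. Robust exponential convergence for multiple length scales in corner domains. IMA J. Numer. Anal. **43** (2023)
4. Costabel, M., Dauge, M., Nicaise, S.: Analytic regularity for linear elliptic systems in polygons and polyhedra. Math. Models Methods Appl. Sci. **22** (2012), arXiv:1002.1772
5. Dautray, R., Lions, J.-L.: Mathematical Analysis and Numerical Methods for Science and Technology, Vol. 5. Springer, Berlin (2000)
6. Garnett, J.B.: Bounded Analytic Functions. Academic Press, New York (1981)
7. Grubišić, L., Kressner, D.: On the eigenvalue decay of solutions to operator Lyapunov equations. Systems Control Lett. **73**, 42–47 (2014)
8. Gubisch, M., Volkwein, S.: Proper orthogonal decomposition for linear-quadratic optimal control. In: Model Reduction and Approximation: Theory and Algorithms. SIAM, Philadelphia (2017)
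9. Kaplan, S.: Abstract boundary value problems for linear parabolic equations. Ann. Scuola Norm. Sup. Pisa **20**, 395–419 (1966)
10. Kartmann, M., Manucci, M., Unger, B., Volkwein, S.: Certified model predictive control for switched evolution equations using model order reduction. arXiv:2412.12930 (2024)
11. Landau, H.J.: Necessary density conditions for sampling and interpolation of certain entire functions. Acta Math. **117**, 37–52 (1967)
12. Mechelli, L., Volkwein, S.: POD-based economic optimal control of heat-convection phenomena. Konstanzer Schriften in Mathematik **365** (2017)
13. Olver, F.W.J., Lozier, D.W., Boisvert, R.F., Clark, C.W. (eds.): NIST Handbook of Mathematical Functions. Cambridge University Press, Cambridge (2010)
14. Opmeer, M.R.: Decay of singular values of the Gramians of infinite-dimensional systems. In: Proceedings of the European Control Conference (2015)
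15. Schleuß, J., Smetana, K., ter Maat, L.: Randomized quasi-optimal local approximation spaces in time. SIAM J. Sci. Comput. **45** (2023), arXiv:2203.06276
16. Stenger, F.: Numerical Methods Based on Sinc and Analytic Functions. Springer, New York (1993)
17. Stillfjord, T.: Singular value decay of operator-valued differential Lyapunov and Riccati equations. SIAM J. Control Optim. **56** (2018), arXiv:1804.02197
18. Tanabe, H.: Equations of Evolution. Pitman, London (1979)
19. Unger, B., Gugercin, S.: Kolmogorov $n$-widths for linear dynamical systems. Adv. Comput. Math. **45**, 2273–2286 (2019)
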